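# Polynomial-Time Pessimism with Second-Order Error for Learning Prescription Policies in Finite, Well-Conditioned Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

***Abstract*— We study how to compute a policy that is good for every transition model consistent with a set of health records. Since one parameter vector governs all states, this is a non-rectangular robust Markov Decision Process (MDP), which is NP-hard. We show that the hardness is confined to second order in the size of the uncertainty. The setting is an explicitly given finite MDP with known rewards in $[0,1]$ and a known bound $\kappa$ on the condition number of every policy. For a convex set of such models with squared Hellinger diameter $\omega$, accessed by linear optimization, we find a policy within $O(\kappa\omega)$ of the robust optimum, in time polynomial in the size of the MDP, $\kappa$ and $1/\omega$. Nominal planning and rectangular relaxation can lose order $\sqrt\omega$, and an error below a small constant times $\kappa\omega$ is NP-hard to attain when $4\le\kappa\le1/\omega$. The method extends to records that cover only some policies. For $\ell_1$-bounded Boltzmann dynamics with $N$ features and $m$ independent records, let $\varepsilon$ be of order $\sqrt{\log N/m}$. The regret against any policy whose features are covered is $O(\sqrt\varepsilon)$, and it is $O(\varepsilon)$ if that policy's sensitivity vector has a bounded $\ell_1$ representation. The terms of order $\varepsilon$ have constants exponential in the bound on the parameters.**

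## I. Introduction

Electronic Health Records (EHRs) show which drugs were prescribed and how the patients responded. Zhu, Xu and Paschalidis [1] model such records by an MDP with sparse Boltzmann dynamics and a sparse Boltzmann prescription policy. They fit both to Kullback-Leibler accuracy $\varepsilon$ from a number of records logarithmic in the number of features. The fitted model then reproduces the physicians' average reward up to $O(\kappa\sqrt\varepsilon)$, where $\kappa$ is a condition number.

The motivation in [1] is to find a *better* policy, which that guarantee does not address. Optimizing in the fitted model is unsafe, because the optimizer exploits the model's errors. The standard remedy is pessimism: form a confidence set $\Xi$ for the parameter $\xi$ and solve

$$\max_\mu\ \min_{\xi\in\Xi}\ \overline R(\xi,\mu),\tag{1}$$

where $\overline R$ is the average reward. The parameter sharing that makes learning from few records possible also couples all states in (1), and this makes the problem NP-hard. We determine, up to a constant factor, how accurately it can be solved in polynomial time.

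### A. Related work

Robust MDPs are tractable when the uncertainty is rectangular, that is, independent across states [2], [3]. Wiesemann, Kuhn and Rustem [4] prove NP-hardness without rectangularity and give conservative approximations. Li, Kuhn and Sutter [5] use a Frank-Wolfe method for robust policy evaluation. Its error is controlled by a measure of non-rectangularity, which is in general of first order in the radius of the set.

Uehara and Sun [6] show that (1) competes with every policy covered by the data, but do not give an efficient implementation. Liu et al. [7] instead rely on an estimate of the data density. For linear value functions, the efficient actor-critic method of [8] pays only for uncertainty in the direction relevant to the competing policy. For linear bandits, [9] refines such bounds with $\ell_\infty$ confidence sets. For sparse linear MDPs, Tran et al. [10] obtain regret of order $m^{-1/4}$ under a coverage condition on sparse directions. These linear methods do not apply to the model of [1], whose value functions need not be linear in any given features. Tabular average-reward problems are treated in [11], under weaker mixing assumptions than ours.

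### B. Contributions

Our main result, Theorem 3, gives an algorithm that matches the guarantee of (1) up to a second-order remainder. The remainder is measured only along the competing policy, so the confidence set may be large elsewhere. The proof rests on a perturbation inequality (Lemma 2) that is a second-order counterpart of the one used in [1]. There are two consequences.

1. Convex non-rectangular robust MDPs with uniformly bounded condition number can be solved to error $O(\kappa\omega)$ (Corollary 4). This order is optimal unless P = NP (Theorem 6). To our knowledge, no second-order guarantee was known for general convex sets.
2. For the dynamics of [1], a policy and a lower confidence bound on its value can be computed from a number of records logarithmic in $N$ and independent of the number of states (Theorem 5). We need no model of the physicians and no eigenvalue condition on the design. The two rates in $m$ are optimal up to logarithms (Proposition 7).

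All running times are polynomial in the number of states.

Sec. II fixes notation, and Sec. III states the problem and the algorithm. Sec. IV proves the guarantees. Sec. V gives examples and lower bounds, and Sec. VI concludes.

## II. Notation and Preliminaries

Prime denotes transpose, and $\lesssim$ hides an absolute constant. The span of a function is its maximum minus its minimum.

An MDP has finite state and action sets $\mathscr X$ and $\mathscr A$, a kernel $\mathbf P(y|x,a)$, and a known reward $R(x,a)\in[0,1]$. Policies $\mu(a|x)$ are stationary and may be randomized. For a function $f$ on states, write

$$\mathbf Pf(x,a)=\sum_y\mathbf P(y|x,a)f(y),\qquad \partial f=f(y)-f(x).$$

For a distribution $d$ on state-action pairs, $E_d$ is the expectation over $(x,a)\sim d$, and $E_{d,\mathbf P}$ also draws $y\sim\mathbf P(\cdot|x,a)$. The Boltzmann kernels of [1] are

$$\mathbf P_\xi(y|x,a)=\frac{\exp\{\xi'\psi(x,a,y)\}}{\sum_{z\in\mathscr N_{x,a}}\exp\{\xi'\psi(x,a,z)\}},\qquad y\in\mathscr N_{x,a},\tag{2}$$

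with known features $\psi\in[0,1]^N$ and known successor sets $\mathscr N_{x,a}$, which we allow to depend on the action.

Suppose a policy induces a transition matrix $\mathbf M$ with a unique stationary distribution $\pi$. Its fundamental matrix is $\mathbf Z=(\mathbf I-\mathbf M+\mathbf e\pi')^{-1}$, where $\mathbf e$ is the all-ones vector. The ergodic coefficient of a matrix with equal row sums is $\tau(\mathbf B)=\sup\{\|\mathbf v'\mathbf B\|_1:\mathbf v'\mathbf e=0,\ \|\mathbf v\|_1=1\}$.

*Definition 1:* Let $\kappa\ge1$. A kernel is *$\kappa$-conditioned* if, under every policy, the stationary distribution is unique and $\tau(\mathbf Z)\le\kappa$.

This is one of the condition numbers in [1]. A restart with probability $1/\kappa$ per step guarantees the property, so the definition includes discounted problems.

Let $r(x)=\sum_a\mu(a|x)R(x,a)$. The *bias* $g=\mathbf Zr$, which we may shift by a constant, satisfies

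$$\mathbf Mg-g=\overline R-r,\qquad \operatorname{span}(g)\le\kappa.\tag{3}$$

Indeed, $\tau(\mathbf Z)$ is the largest span of $\mathbf Zr$ over $r\in[0,1]^{\mathscr X}$. Next, let $\mathbf G=\frac1L\sum_{n<L}\mathbf M^n$. If $\mathbf v'\mathbf e=0$, then $\mathbf v'\mathbf G=\mathbf v'\mathbf Z(\mathbf I-\mathbf M^L)/L$, so

$$\tau(\mathbf G)\le2\kappa/L.\tag{4}$$

For a smooth family of kernels, let $\eta_{\xi,\mu}$ be the stationary state-action distribution. The *sensitivity vector* is given by the classical formula [12]

$$\nabla\overline R(\xi,\mu)=E_{\eta_{\xi,\mu}}\sum_y\nabla_\xi\mathbf P_\xi(y|x,a)\,g(y).\tag{5}$$

The squared Hellinger distance is $H^2(p,q)=\sum(\sqrt p-\sqrt q)^2$. It satisfies $H^2\le\|p-q\|_1\le2H$. The identity $p-q=2\sqrt q(\sqrt p-\sqrt q)+(\sqrt p-\sqrt q)^2$ gives

$$|E_pf-E_qf|\le2H\sqrt{E_qf^2}+H^2\|f\|_\infty,\tag{6}$$

$$E_pf^2\le2E_qf^2+2H^2\|f\|_\infty^2.\tag{7}$$

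We write $D_d(\mathbf P,\mathbf Q)=E_dH^2(\mathbf P(\cdot|x,a),\mathbf Q(\cdot|x,a))$. This is the squared Hellinger distance between the two laws of $(x,a,y)$.

## III. Problem Formulation

We observe $m$ independent records $(x_i,a_i,y_i)$, with $(x_i,a_i)\sim\eta$ and $y_i\sim\mathbf P_{\xi^*}(\cdot|x_i,a_i)$. In [1], $\eta$ is the stationary distribution of a Boltzmann policy. Here it is arbitrary. We seek a policy $\hat\mu$ with small regret $\overline R(\xi^*,\nu)-\overline R(\xi^*,\hat\mu)$ against every policy $\nu$ about which the records are informative. We also seek a certified lower bound $\hat J$ on the value of $\hat\mu$.

We first isolate the computational problem. Let $\Xi$ be compact and convex, and let $\{\mathbf P_\xi:\xi\in\Xi\}$ be any twice continuously differentiable family of kernels.

*Definition 2:* An *envelope* is a compact convex set $\mathscr U$ of nonnegative functions $b(x,a)$ with the following property. For all $\xi_1,\xi_2\in\Xi$, some $b\in\mathscr U$ satisfies, at every $(x,a)$,

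$$H^2(\mathbf P_{\xi_1},\mathbf P_{\xi_2})\le b,\qquad\big\|\mathbf P_{\xi_2}-\mathbf P_{\xi_1}-(\xi_2-\xi_1)'\nabla\mathbf P_{\xi_1}\big\|_1\le b.\tag{8}$$

We put $U(d)=\max_{b\in\mathscr U}E_db$.

Thus $U(d)$ bounds the *squared* diameter of the model set as seen from $d$. Let $A\ge1$ be a known bound on $\|b\|_\infty$ for $b\in\mathscr U$. Let it also bound the row-wise $\ell_1$ norms of the first two derivatives of $t\mapsto\mathbf P_{(1-t)\xi_1+t\xi_2}$ on $[0,1]$.

Fix a tolerance $\zeta\in(0,1]$, and let $c_0$ be the absolute constant of Lemma 2 below. Set

$$\beta=(3+2c_0^2)\kappa,\qquad T=\frac{\zeta}{\ln(2|\mathscr X||\mathscr A|)},\qquad\Lambda=2\beta A+\frac{9\beta^2A^2}{T}.$$

For $z=(\xi,b,h)$ in $\mathscr Z=\Xi\times\mathscr U\times[0,2\kappa]^{\mathscr X}$, define

$$\begin{aligned}
\Gamma_z(x,a)&=R(x,a)-\beta b(x,a)+\mathbf P_\xi h(x,a)-h(x),\\
\Psi(z)&=T\ln\sum_{x,a}e^{\Gamma_z(x,a)/T},\qquad d_z(x,a)=e^{(\Gamma_z(x,a)-\Psi(z))/T}.
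\end{aligned}\tag{9}$$

For fixed $\xi$ and $b$, minimizing $\Psi$ is the entropy-smoothed linear program of an MDP [13], with a bound on $h$. Jointly in $(\xi,h)$, the function is not convex. Algorithm 1 only looks for an approximate stationary point, using Frank-Wolfe steps as in [14].

---

**Algorithm 1** Pessimistic planning from $(\Xi,\mathscr U,\kappa,\zeta)$.

**Initialization:** Choose any $z\in\mathscr Z$.

**Repeat:**

1. Find $\tilde z\in\mathscr Z$ that minimizes $\nabla\Psi(z)'(\tilde z-z)$ to within $\zeta/2$.
2. If $\nabla\Psi(z)'(\tilde z-z)\ge-\zeta/2$, stop. Otherwise set $z\leftarrow z+\frac{\zeta}{2\Lambda}(\tilde z-z)$.

**Output:** The policy $\hat\mu(a|x)\propto d_z(x,a)$, the number $\hat J=\max_{x,a}\Gamma_z(x,a)-4\zeta$, and the first component $\xi^\dagger$ of $z$.

---

## IV. Main Results

We first prove two lemmas on Markov chains, then analyze Algorithm 1, and finally apply it to the records. The first lemma is the known subadditivity of the Hellinger distance [15], [16]. We include a short proof.

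**Lemma 1:** Run the same policy for $L$ steps from the same initial law, under kernels $\mathbf K$ and $\mathbf P$. The squared Hellinger distance between the two path laws is at most $13v$, where

$$v=E^{\mathbf K}\sum_{t<L}H_t^2,\qquad H_t=H\big(\mathbf K(\cdot|x_t,a_t),\mathbf P(\cdot|x_t,a_t)\big).$$

*Proof:* Work under $\mathbf K$, and let $s_t=\sqrt{\mathbf P/\mathbf K}\,(x_{t+1}|x_t,a_t)-1$. Its conditional mean is $-H_t^2/2$, and its conditional second moment is at most $H_t^2$. Put $S=\sum s_t$ and $S_0=S+\frac12\sum H_t^2$. Then $ES=-v/2$ and $ES_0^2\le v$. Moreover,

$$\prod(1+s_t)\ge1+S-S_0^2-5\sum s_t^2.$$

If all $s_t\ge-1/2$, this follows from $\ln(1+s)\ge s-s^2$. Otherwise the right side is at most $S_0-S_0^2-1/4\le0$. The squared distance equals $2-2E\prod(1+s_t)$, which is therefore at most $13v$. ∎

By (5), the sensitivity of a policy is determined by its bias. The next lemma shows that an approximate bias from a nearby model gives the same sensitivity up to second order. Only one of the three kernels has to be well conditioned.

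**Lemma 2:** Let $d(x,a)=\pi(x)\mu(a|x)$ be stationary for a kernel $\mathbf K$, that is, $\sum_{x,a}d(x,a)\mathbf K(\cdot|x,a)=\pi$. Let $\mathbf P$ be $\kappa$-conditioned, and let $g$ be the bias of $\mu$ under $\mathbf P$. For any kernel $\mathbf Q$, any $h$ of span at most $2\kappa$ and any $J\in\mathbb R$, put

$$\Theta=\kappa D_d(\mathbf K,\mathbf P)+\kappa D_d(\mathbf K,\mathbf Q)+E_d|R+\mathbf Qh-h-J|.$$

Then, for an absolute constant $c_0$,

$$\big|E_d[(\mathbf P-\mathbf Q)(g-h)]\big|\le c_0\sqrt{\kappa D_d(\mathbf P,\mathbf Q)\,\Theta}.\tag{10}$$

*Proof:* Center $g$ and $h$ under $\pi$, and set $u=g-h$. Then $|g|\le\kappa$, $|h|\le2\kappa$ and $|u|\le3\kappa$. Write $\mathscr E(f)=E_{d,\mathbf K}(\partial f)^2$ and $\|f\|_\pi^2=E_\pi f^2$. Let $D=D_d(\mathbf K,\mathbf P)+D_d(\mathbf K,\mathbf Q)$, so that $\kappa D\le\Theta$. It suffices to prove

$$\mathscr E(u)\lesssim\kappa\Theta.\tag{11}$$

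Indeed, (7) then gives $E_{d,\mathbf Q}(\partial u)^2\lesssim\kappa\Theta$. Applying (6) to $\partial u$, and using $\kappa D_d(\mathbf P,\mathbf Q)\le2\Theta$, yields (10).

Let $\overline R$ be the average reward of $\mu$ under $\mathbf P$. Let $\ell(x)$ be the average of $R+\mathbf Qh-h-J$ over $a\sim\mu(\cdot|x)$. Then $E_\pi|\ell|\le\Theta$, and

$$E^{\mathbf P}[\partial g\mid x]=\overline R-r(x),\qquad E^{\mathbf Q}[\partial h\mid x]=J-r(x)+\ell(x).\tag{12}$$

*Step 1: Rough bounds.* By stationarity, $\mathscr E(h)=-2E_{d,\mathbf K}[h(x)\partial h]$. Replace $\mathbf K$ by $\mathbf Q$ using (6), and apply (12). The constant $J$ drops out because $E_\pi h=0$. We obtain

$$\mathscr E(h)\lesssim\kappa(1+\Theta)+\kappa\sqrt{D\,\mathscr E(h)}+\kappa^2D,$$

so $\mathscr E(h)\lesssim\kappa(1+\Theta)$. The same argument, with $\mathbf P$ in place of $\mathbf Q$, applies to $g$. This proves (11) if $\Theta\ge1$.

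Assume from now on that $\Theta<1$. Since $E_{d,\mathbf K}\partial h=0$, (6) and (12) give

$$|J-E_\pi r|\le\Theta+2\sqrt{D\,\mathscr E(h)}+2\kappa D\lesssim\sqrt\Theta.$$

Likewise $|\overline R-E_\pi r|\lesssim\sqrt\Theta$. Hence

$$|\overline R-J|\lesssim\sqrt\Theta,\qquad|J|\lesssim1.\tag{13}$$

*Step 2: The size of $u$.* Let $L=\lceil64\kappa\rceil$. Along a path generated by $\mu$, define for $n<L$

$$F_n=\sum_{t<n}(r(x_t)-J)+h(x_n)-h(x_0),\qquad Y=\min\Big\{\kappa,\sum_{t<L}|\ell(x_t)|\Big\}.$$

By (13), $|F_n|\lesssim\kappa$. Under $\mathbf Q$, the process $F_n-\sum_{t<n}\ell(x_t)$ is a martingale. Stop it at the first time $\theta$ with $\sum_{t\le\theta}|\ell(x_t)|>\kappa$. This gives $|E_x^{\mathbf Q}F_{n\wedge\theta}|\le E_x^{\mathbf Q}Y$. Since $Y=\kappa$ on $\{\theta<n\}$, we also have $|F_n-F_{n\wedge\theta}|\lesssim Y$. Thus $|E_x^{\mathbf Q}F_n|\lesssim E_x^{\mathbf Q}Y$.

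Let $v(x)$ be the sum of the two quantities $v$ of Lemma 1 for $(\mathbf K,\mathbf P)$ and $(\mathbf K,\mathbf Q)$, with initial state $x$. Stationarity gives $E_\pi v=LD\lesssim\Theta$. The three path laws from $x$ are within $O(\sqrt{v(x)})$ of each other in $\ell_1$. Therefore $\varphi(x)=\frac1L\sum_{n<L}E_x^{\mathbf P}F_n$ satisfies

$$|\varphi(x)|\lesssim E_x^{\mathbf K}Y+\kappa\sqrt{v(x)}.$$

Using $Y^2\le\kappa\sum_{t<L}|\ell(x_t)|$ and stationarity again, we get $\|\varphi\|_\pi^2\lesssim\kappa^2\Theta$.

Let $\mathbf M$ and $\mathbf G$ be the matrices of Sec. II for $\mu$ under $\mathbf P$. By (3), $E_x^{\mathbf P}F_n=n(\overline R-J)+(u-\mathbf M^nu)(x)$. Hence $u-\mathbf Gu-\varphi$ is constant.

Put $\bar\pi'=\pi'\mathbf G$. By (4), every row of $\mathbf G$ is within $1/16$ of $\bar\pi$ in $\ell_1$. By Lemma 1 and data processing, $H^2(\bar\pi,\pi)\lesssim\Theta$. The Cauchy-Schwarz inequality and (7) now give

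$$\operatorname{Var}_\pi(\mathbf Gu)=E_\pi\Big(\sum_y(\mathbf G(y|x)-\bar\pi(y))u(y)\Big)^2\le\tfrac18E_{\bar\pi}u^2\le\tfrac14\|u\|_\pi^2+O(\kappa^2\Theta).$$

Since $u$ is centered, $\|u\|_\pi\le\sqrt{\operatorname{Var}_\pi(\mathbf Gu)}+\|\varphi\|_\pi$. We conclude that

$$\|u\|_\pi^2\lesssim\kappa^2\Theta.\tag{14}$$

*Step 3: The increments of $u$.* We use a weighted energy estimate, in the spirit of Caccioppoli's inequality. Let $\bar u,\bar g,\bar h$ denote $u,g,h$ divided by $3\kappa$, so that all three lie in $[-1,1]$. Define

$$\Phi=\bar u^2(9+\bar g^2),\qquad p=2\bar u^2\bar g,\qquad q=2\bar u(9+\bar g^2).$$

With functions evaluated at $x$ unless indicated,

$$\partial\Phi=p\,\partial\bar g+q\,\partial\bar u+\bar u^2(\partial\bar g)^2+2\bar u\,\partial\bar u\,\partial(\bar g^2)+(9+\bar g(y)^2)(\partial\bar u)^2.$$

The fourth term is at most $4|\bar u\,\partial\bar u\,\partial\bar g|\le\frac12\bar u^2(\partial\bar g)^2+8(\partial\bar u)^2$ in absolute value. Since $E_{d,\mathbf K}\partial\Phi=0$,

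$$X:=E_{d,\mathbf K}\big[(\partial\bar u)^2+\tfrac12\bar u^2(\partial\bar g)^2\big]\le-E_{d,\mathbf K}[(p+q)\partial\bar g]+E_{d,\mathbf K}[q\,\partial\bar h].$$

Both integrands on the right are $O(1)$. Their second moments are $O(X)$, because $|p|,|q|\le20|\bar u|$ and $\partial\bar h=\partial\bar g-\partial\bar u$. By (6), replacing $\mathbf K$ by $\mathbf P$ in the first and by $\mathbf Q$ in the second costs $O(\sqrt{DX}+D)$. After the replacement, (12) turns the right side into

$$-\frac1{3\kappa}E_\pi\big[p(\overline R-r)+q(\overline R-J-\ell)\big].$$

As $|p|\le2\bar u^2$, (13) and (14) show that this is $O(\Theta/\kappa)$. Thus $X\lesssim\Theta/\kappa+\sqrt{DX}+D$, which gives $X\lesssim\Theta/\kappa$. Finally $\mathscr E(u)\le9\kappa^2X$, which proves (11). ∎

We can now state the main result.

**Theorem 3:** Algorithm 1 stops after $O(\kappa^3A^3\zeta^{-3}\ln(2|\mathscr X||\mathscr A|))$ iterations. For every $\xi^*\in\Xi$ such that $\mathbf P_{\xi^*}$ is $\kappa$-conditioned, and every policy $\nu$,

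$$\overline R(\xi^*,\hat\mu)\ \ge\ \hat J\ \ge\ \overline R(\xi^*,\nu)+\nabla\overline R(\xi^*,\nu)'(\xi^\dagger-\xi^*)-3\beta\,U(\eta_{\xi^*,\nu})-4\zeta.\tag{15}$$

The linear term is the first-order effect of a single model $\xi^\dagger\in\Xi$ on the value of $\nu$. Errors in different states can cancel in it, as they do in (1). The other models in $\Xi$ need not be well conditioned.

*Proof:* Along a segment of $\mathscr Z$ parameterized by $[0,1]$, we have $|\dot\Gamma|\le3\beta A$ and $|\ddot\Gamma|\le2\beta A$. Hence $\Psi$ varies by at most $3\beta A$ on $\mathscr Z$, and

$$\ddot\Psi=E_{d_z}\ddot\Gamma+\operatorname{Var}_{d_z}(\dot\Gamma)/T\le\Lambda.$$

Each update therefore lowers $\Psi$ by at least $\zeta^2/(8\Lambda)$. This gives the iteration bound.

Let $z=(\xi^\dagger,b,h)$ be the final point. Write $\mathbf Q=\mathbf P_{\xi^\dagger}$, $\mathbf P=\mathbf P_{\xi^*}$, $\Gamma=\Gamma_z$ and $J=\max\Gamma=\hat J+4\zeta$.

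*The first inequality.* Let $d=d_z$ have state marginal $\pi$, and let $\pi^+=\sum_{x,a}d(x,a)\mathbf Q(\cdot|x,a)$. Put $e=\|\pi^+-\pi\|_1$, $U=U(d)$ and $\rho=\beta E_db$.

At termination, $\nabla\Psi(z)'(\tilde z-z)\ge-\zeta$ for all $\tilde z\in\mathscr Z$, and $\nabla\Psi=E_d\nabla\Gamma$. We vary one block of $z$ at a time. Moving $\xi^\dagger$ toward $\xi^*$ and using (8) gives the first bound below. Optimizing over $b$ and over $h$ gives the other two:

$$E_d[(\mathbf P-\mathbf Q)h]\ge-\zeta-2\kappa U,\qquad\rho\ge\beta U-\zeta,\qquad E_d[\mathbf Qh-h]\le\zeta-\kappa e.\tag{16}$$

The value $\Psi(z)\ge J$ equals $E_d\Gamma$ plus $T$ times the entropy of $d$. Hence $E_d[J-\Gamma]\le\zeta$. Together with (16), this yields

$$E_dR\ge J+\rho+\kappa e-2\zeta,\qquad E_d|R+\mathbf Qh-h-J|\le\rho+\zeta.\tag{17}$$

Let $\mathbf K$ first move according to $\mathbf Q$, and then according to a maximal coupling that carries $\pi^+$ to $\pi$. Then $d$ is stationary for $\mathbf K$. The second move changes the state with probability $e/2$, so $D_d(\mathbf K,\mathbf Q)\le e$. Since $D_d(\mathbf P,\mathbf Q)\le U$, we also have $D_d(\mathbf K,\mathbf P)\le2e+2U$. Lemma 2 therefore applies with

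$$\Theta\le3\kappa e+2\kappa U+\rho+\zeta.$$

Let $g$ be the bias of $\hat\mu$ under $\mathbf P$. Averaging (3) over $\pi$ gives

$$\overline R(\xi^*,\hat\mu)=E_dR+E_d[\mathbf Qg-g]+E_d[(\mathbf P-\mathbf Q)h]+E_d[(\mathbf P-\mathbf Q)(g-h)].$$

The second term is at least $-\kappa e/2$. By (10), the last is at least $-\Theta/6-\frac32c_0^2\kappa U$. When we substitute (16) and (17), the terms in $e$ cancel:

$$\overline R(\xi^*,\hat\mu)\ge J+\tfrac56\rho-\big(\tfrac73+\tfrac32c_0^2\big)\kappa U-\tfrac{19}6\zeta\ge J-4\zeta.$$

The last step uses $\rho\ge\beta U-\zeta$ and the choice of $\beta$.

*The second inequality.* Now let $d=\eta_{\xi^*,\nu}$, and let $g$ be the bias of $\nu$ under $\mathbf P$. Put $U=U(d)$, $\rho=\beta E_db\le\beta U$ and $s=E_d[J-\Gamma]\ge0$. Since $E_d[\mathbf Ph-h]=0$,

$$J=s+\overline R(\xi^*,\nu)-\rho+E_d[(\mathbf Q-\mathbf P)g]+E_d[(\mathbf P-\mathbf Q)(g-h)].$$

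By (5) and (8), the fourth term is at least $\nabla\overline R(\xi^*,\nu)'(\xi^\dagger-\xi^*)-\kappa U$. Lemma 2 applies with $\mathbf K=\mathbf P$ and $\Theta\le\kappa U+\rho+s$, so the last term is at least $-\Theta-c_0^2\kappa U/4$. The slack $s$ cancels. The remaining loss is at most $2\rho+(2+c_0^2/4)\kappa U\le3\beta U$. ∎

**Corollary 4:** Let $\mathscr P$ be a compact convex set of $\kappa$-conditioned kernels. Suppose that corresponding rows of any two of them are within squared Hellinger distance $\omega\le2$. Then Algorithm 1 finds a policy with

$$\min_{\mathbf P\in\mathscr P}\overline R(\mathbf P,\hat\mu)\ \ge\ \min_{\mathbf P\in\mathscr P}\max_\nu\overline R(\mathbf P,\nu)-\beta\omega-4\zeta.$$

It uses $\operatorname{poly}(|\mathscr X|,|\mathscr A|,\kappa,1/\zeta)$ operations and linear minimizations over $\mathscr P$. In particular, it solves (1) to within $O(\kappa\omega+\zeta)$, and the duality gap of (1) is $O(\kappa\omega)$.

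*Proof:* Use the kernel itself as the parameter, with $\mathscr U=\{\omega\}$ and $A=2$. Let $\mathbf Q$ be the final kernel. Averaging $\Gamma\le J$ over the stationary distribution of $\nu$ under $\mathbf Q$ gives $J\ge\overline R(\mathbf Q,\nu)-\beta\omega$ for every $\nu$. Now apply the first inequality of (15) to each $\mathbf P\in\mathscr P$. The last sentence follows from weak duality, letting $\zeta\to0$ for the gap. ∎

We return to the records and the kernels (2). Suppose $\|\xi^*\|_1\le B$ for a known $B\ge1$. The assumption in [1] of $q$ nonzero entries bounded by $K$ gives $B=\max\{1,qK\}$.

Let $\boldsymbol\Sigma_\xi(x,a)$ be the covariance matrix of $\psi(x,a,y)$ under $y\sim\mathbf P_\xi(\cdot|x,a)$. The information matrices of the records and of a policy $\nu$ are

$$\mathbf V=E_\eta\boldsymbol\Sigma_{\xi^*},\qquad\mathbf V_\nu=E_{\eta_{\xi^*,\nu}}\boldsymbol\Sigma_{\xi^*}.$$

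*Definition 3:* The *coverage* $C_\nu$ is the smallest $C\ge1$ with $\mathbf V_\nu\preceq C\,\mathbf V$. Over the solutions $\mathbf w$ of $\mathbf V\mathbf w=\nabla\overline R(\xi^*,\nu)$, define

$$\sigma_\nu=\sqrt{\mathbf w'\mathbf V\mathbf w},\qquad S_\nu=\min\|\mathbf w\|_1.$$

The coverage is at most the density ratio $\max\eta_{\xi^*,\nu}/\eta$, and it can be finite when $\nu$ visits states outside the support of $\eta$. The number $\sigma_\nu^2$ is the Cramér-Rao variance per record for estimating the value of $\nu$, with $\eta$ held fixed. The algorithm does not need to know any of these quantities.

Let $\mathscr L(\xi)=-\frac1m\sum_i\ln\mathbf P_\xi(y_i|x_i,a_i)$. For $\delta\in(0,1)$, set

$$\varepsilon=\sqrt{2\ln(4N^2/\delta)/m},\qquad\lambda=24B^2e^{2B}\varepsilon.$$

Let $\hat\xi$ minimize $\mathscr L$ over $\|\xi\|_1\le B$ to within $B\varepsilon$. This is the constrained regression of [1]. With $\hat{\mathbf V}=\nabla^2\mathscr L(\hat\xi)$, define

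$$\begin{aligned}
\Xi_0&=\{\xi:\|\xi\|_1\le B,\ \mathscr L(\xi)\le\mathscr L(\hat\xi)+3B\varepsilon\},\\
\Xi&=\{\xi\in\Xi_0:\|\nabla\mathscr L(\hat\xi)+\hat{\mathbf V}(\xi-\hat\xi)\|_\infty\le\lambda\},\\
\mathscr W&=\Big\{\mathbf W\succeq0:\ \sum_{j,k}|W_{jk}|\le4B^2,\ \operatorname{tr}(\hat{\mathbf V}\mathbf W)\le4\lambda\Big\},\\
\mathscr U&=\big\{(x,a)\mapsto e^{2B}\operatorname{tr}\big(\boldsymbol\Sigma_{\hat\xi}(x,a)\mathbf W\big):\mathbf W\in\mathscr W\big\}.
\end{aligned}\tag{18}$$

The constraint in $\Xi$ is a linearized Dantzig selector constraint [17]. The set $\mathscr W$ is modeled on the semidefinite relaxation of sparse principal component analysis [18]. This relaxation affects only the second-order term of (15).

**Theorem 5:** Suppose $\mathbf P_{\xi^*}$ has the form (2), is $\kappa$-conditioned, and has $\|\xi^*\|_1\le B$. Suppose $\varepsilon\le1$, and run Algorithm 1 on (18) with $\zeta=\varepsilon$. With probability at least $1-\delta$, it takes time polynomial in $|\mathscr X|,|\mathscr A|,N,m,\kappa,e^B$, its output satisfies $\overline R(\xi^*,\hat\mu)\ge\hat J$, and every policy $\nu$ with $C_\nu<\infty$ satisfies

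$$\overline R(\xi^*,\nu)-\hat J\le\min\big\{6B\sigma_\nu\sqrt\varepsilon,\ 96B^2e^{2B}S_\nu\varepsilon\big\}+cB^2e^{8B}\kappa C_\nu\varepsilon.\tag{19}$$

Here $c$ is an absolute constant. Moreover, $S_\nu<\infty$ and $\sigma_\nu^2\le2\kappa C_\nu$.

*Proof:* Let $\mathbf V_m=\nabla^2\mathscr L(\xi^*)$. By Hoeffding's inequality and a union bound, with probability at least $1-\delta$,

$$\|\nabla\mathscr L(\xi^*)\|_\infty\le\varepsilon,\qquad\max_{j,k}|(\mathbf V_m-\mathbf V)_{jk}|\le\varepsilon.\tag{20}$$

We work on this event. From (2), $\mathbf P_{\xi_2}\le e^{\|\xi_2-\xi_1\|_1}\mathbf P_{\xi_1}$, and hence

$$\boldsymbol\Sigma_{\xi_2}\preceq e^{\|\xi_2-\xi_1\|_1}\boldsymbol\Sigma_{\xi_1}.\tag{21}$$

*The confidence set.* For $\|\xi\|_1\le B$, put $\Delta=\xi-\xi^*$. As in [19], Taylor's formula and (21) give

$$\mathscr L(\xi)-\mathscr L(\xi^*)-\nabla\mathscr L(\xi^*)'\Delta\ge\Delta'\mathbf V_m\Delta\int_0^1(1-t)e^{-2Bt}dt\ge\frac{\Delta'\mathbf V_m\Delta}{4B}.$$

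The linear term is at most $2B\varepsilon$ in absolute value. Thus $\mathscr L(\xi^*)\le\mathscr L(\hat\xi)+2B\varepsilon$, and $\xi^*\in\Xi_0$. Every $\xi\in\Xi_0$ has $\mathscr L(\xi)\le\mathscr L(\xi^*)+4B\varepsilon$, so

$$\Delta'\mathbf V_m\Delta\le24B^2\varepsilon,\qquad\Delta'\mathbf V\Delta\le28B^2\varepsilon.\tag{22}$$

By (21), it follows that $\Delta'\nabla^2\mathscr L(\tilde\xi)\Delta\le\lambda$ whenever $\|\tilde\xi\|_1\le B$.

Third derivatives of $\mathscr L$ are averages of third central moments of $\psi$, and each centered coordinate of $\psi$ lies in $[-1,1]$. By the Cauchy-Schwarz inequality,

$$\|\nabla^3\mathscr L(\tilde\xi)[\Delta_1,\Delta_2]\|_\infty\le\lambda\qquad\text{for }\Delta_1,\Delta_2\in\Xi_0-\xi^*.$$

We integrate this along the segment from $\hat\xi$ to $\xi^*$ in two ways. First,

$$\|\nabla\mathscr L(\hat\xi)+\hat{\mathbf V}(\xi^*-\hat\xi)\|_\infty\le\varepsilon+\lambda/2,$$

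so $\xi^*\in\Xi$. Second, $\|(\hat{\mathbf V}-\mathbf V_m)\Delta\|_\infty\le\lambda$ for $\xi\in\Xi_0$. If $\xi\in\Xi$, then also $\|\hat{\mathbf V}\Delta\|_\infty\le2\lambda$, and (20) gives

$$\|\mathbf V\Delta\|_\infty\le3\lambda+2B\varepsilon\le4\lambda.\tag{23}$$

*The envelope.* For $\xi_1,\xi_2\in\Xi$, let $\Delta=\xi_2-\xi_1$ and $\mathbf W=\Delta\Delta'$. The preceding bounds show that $\mathbf W\in\mathscr W$. Fix $(x,a)$, let $\mathbf P_t=\mathbf P_{\xi_1+t\Delta}$, and let $v_t$ be the variance of $\Delta'\psi$ under $\mathbf P_t$. Differentiating (2) gives

$$\Big\|\frac{d}{dt}\sqrt{\mathbf P_t}\Big\|_2^2=\frac{v_t}4,\qquad\Big\|\frac{d^2}{dt^2}\mathbf P_t\Big\|_1\le2v_t.$$

By (21), $v_t\le e^{2B}\operatorname{tr}(\boldsymbol\Sigma_{\hat\xi}\mathbf W)$. Hence (8) holds, and we may take $A=2B^2e^{2B}$.

For any $\mathbf W\in\mathscr W$, (20) and (21) give $\operatorname{tr}(\mathbf V\mathbf W)\le4e^{2B}\lambda+4B^2\varepsilon$. Since $\mathbf W\succeq0$,

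$$U(\eta_{\xi^*,\nu})\le e^{4B}C_\nu\max_{\mathbf W\in\mathscr W}\operatorname{tr}(\mathbf V\mathbf W)\le100B^2e^{8B}C_\nu\varepsilon.\tag{24}$$

*The regret.* Let $g$ be the centered bias of $\nu$. Under the stationary law of $\nu$, (3) gives $E(\partial g)^2=2E[g(r-\overline R)]\le2\kappa$. By (5), every vector $\Delta$ satisfies

$$|\Delta'\nabla\overline R(\xi^*,\nu)|=\big|E\operatorname{Cov}(\Delta'\psi,g(y)\mid x,a)\big|\le\sqrt{2\kappa C_\nu\,\Delta'\mathbf V\Delta}.$$

So the sensitivity vector lies in the range of $\mathbf V$, and $\sigma_\nu^2\le2\kappa C_\nu$. The linear term in (15) equals $\mathbf w'\mathbf V(\xi^\dagger-\xi^*)$. Its absolute value is at most $6B\sigma_\nu\sqrt\varepsilon$ by (22), and at most $4\lambda S_\nu$ by (23). Theorem 3 and (24) now give (19).

*The running time.* Each iteration optimizes a linear function over $\Xi$, over $\mathscr W$ and over a box. The point $\xi^*$ satisfies the two data-dependent constraints of $\Xi$ with slack at least $\varepsilon$, and these constraints are 1-Lipschitz in $\ell_1$. Hence $\Xi$ contains a ball of inverse polynomial radius. So does $\mathscr W$, near a small multiple of the identity. The ellipsoid method therefore reaches the required accuracy in polynomial time. ∎

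The second bound in the minimum has a simple sufficient condition. Suppose the dictionary contains all products $f_j(x,a)v_k(y)$ from two lists of functions. Suppose also that $\eta_{\xi^*,\nu}/\eta=\sum_j\alpha_jf_j$, and that the bias of $\nu$ is $\sum_k\gamma_kv_k$ plus a constant. By (5), the coefficients $\alpha_j\gamma_k$ form a valid $\mathbf w$, so $S_\nu\le\|\alpha\|_1\|\gamma\|_1$. Such products can be added to the dictionary with true coefficient zero, which changes only $\log N$.

For fixed $B,\kappa,C_\nu$ and $\delta$, regret $t$ thus needs $O(t^{-4}\log(2N))$ records in general, and $O(t^{-2}\log(2N))$ when $S_\nu$ is bounded. Unlike the guarantee of [1] for the physicians' own policy, (19) contains factors exponential in $B$.

## V. Prescription Examples and Lower Bounds

In each example, the process restarts with a new patient after a fixed number $n_0$ of steps. Summing (3) up to the next restart shows that every bias has span at most $n_0$. Hence the kernels are $n_0$-conditioned.

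### A. The usual approximations lose at first order

Let $|\xi|\le\gamma\le1/4$. A patient receives one of three drugs, moves to a response state, and then recovers (reward 1) or does not (reward 0). Drug 1 leads with equal probability to one of two response states. Drugs 2 and 3 each lead to a single response state.

**TABLE I.** Probability of recovery under each drug.

| Drug | From its response states | At $\xi=0$ | Worst $\xi$ | Worst $\xi$ chosen separately in each state |
|---|---|---|---|---|
| 1 | $\frac12+\xi$ and $\frac12-\xi$ | $\frac12$ | $\frac12$ | $\frac12-\gamma$ |
| 2 | $\frac12-\frac\gamma2$ | $\frac12-\frac\gamma2$ | $\frac12-\frac\gamma2$ | $\frac12-\frac\gamma2$ |
| 3 | $\frac12+\frac\gamma2+\xi$ | $\frac12+\frac\gamma2$ | $\frac12-\frac\gamma2$ | $\frac12-\frac\gamma2$ |

Problem (1) selects drug 1. Nominal planning at $\xi=0$ selects drug 3, and the rectangular relaxation selects drug 2 or 3. Both lose $\gamma/6$ in worst-case average reward. Here $\kappa=3$ and $\omega=O(\gamma^2)$, so Algorithm 1 with $\zeta=\gamma^2$ loses only $O(\gamma^2)$.

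### B. The second-order error is unavoidable

**Theorem 6:** There is an absolute constant $c_1>0$ with the following property. Fix $\kappa\ge4$ and $0<\omega\le1/\kappa$. Given a set $\mathscr P$ as in Corollary 4, presented as an affine image of a cube, it is NP-hard to find a policy within $c_1\kappa\omega$ of the optimum in (1).

*Proof:* We use the gap version of MAX-CUT [20]. There are rational constants $0<q_1<q_2\le1$ for which it is NP-hard to distinguish weighted graphs with $q\le q_1$ from those with $q\ge q_2$. Here $q$ is the largest fraction of the total weight in a cut.

Let $n$ be the largest odd integer with $3n+1\le\kappa$, so that $n\ge\kappa/10$. Choose a rational $\gamma$ with $\omega/16\le\gamma^2\le\omega/8$. Each vertex $i$ represents a marker that tests positive with probability $\frac12+\xi_i$, where $|\xi_i|\le\gamma$.

An episode has $3n+1$ steps, and only its first action matters. Under *treatment*, an edge $\{i,j\}$ is drawn in proportion to its weight. Marker $i$ is tested $n$ times, and then marker $j$ is tested $n$ times. Each of the last $n$ steps pays 1 if the two majorities agree, and 0 otherwise. The state holds the edge, a clock and the two counts. Under *standard care*, each of the last $n$ steps pays a known amount $s$. All other rewards are zero.

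The kernel is affine in $\xi$ and $\kappa$-conditioned. Corresponding rows are within squared Hellinger distance $8\gamma^2\le\omega$.

Let $f(t)$ be the mean of the $\pm1$ majority of $n$ tests with success probability $\frac12+t$. It is odd, and for $|t|\le\gamma$,

$$\frac{df}{dt}=2n\binom{n-1}{(n-1)/2}\Big(\frac14-t^2\Big)^{(n-1)/2}\gtrsim\sqrt n,$$

because $n\gamma^2\le1/24$. Hence $f_0=f(\gamma)$ satisfies $f_0^2\gtrsim\kappa\omega$.

On edge $\{i,j\}$, the majorities agree with probability $\frac12(1+f(\xi_i)f(\xi_j))$. The weighted average is affine in each $f(\xi_i)$ separately, so it is minimized at a vertex of the cube. The minimum is $\frac12+\frac12f_0^2(1-2q)$.

Take $s=\frac12+\frac12f_0^2(1-q_1-q_2)$. The worst-case agreement probability exceeds $s$ by at least $\frac12f_0^2(q_2-q_1)$ if $q\le q_1$, and falls short by at least that much if $q\ge q_2$. A policy that gives the better action probability at most $1/2$ therefore loses at least $f_0^2(q_2-q_1)/16$. For small enough $c_1$, a policy within $c_1\kappa\omega$ of the optimum distinguishes the two cases. ∎

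### C. Both statistical rates are needed

**Proposition 7:** Let $k\le\sqrt m$ be a power of two. There is a family of models (2) with $N=k$, $B=1$ and $\kappa=2$ with the following properties. The records come from the stationary distribution of the uniform policy. In each model an optimal policy $\nu$ has $C_\nu\le2$ and $S_\nu\le4\sqrt k$. Every learner has expected regret $\gtrsim\sqrt{k/m}$ on some model of the family.

Thus the terms $S_\nu\varepsilon$ and, for $k$ near $\sqrt m$, $\sigma_\nu\sqrt\varepsilon$ in (19) are optimal in the worst case for $B=1$, up to logarithmic factors.

*Proof:* A patient has a uniformly random type $i\in\{1,\dots,k\}$, receives $a\in\{0,1\}$, and moves to a recovered or an unrecovered state. Recovery pays 1, and then a new patient arrives. The log-odds of recovery are $a\gamma s_i$, where $\mathbf s\in\{\pm1\}^k$ is unknown and $\gamma=\frac12\sqrt{k/m}$.

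Let $\mathbf H$ be a $k\times k$ Hadamard matrix. Set $\psi_j=(1+H_{ij})/2$ when a treated patient of type $i$ recovers, and $\psi_j=1/2$ otherwise. Then $\xi^*=2\gamma\mathbf H'\mathbf s/k$, and $\|\xi^*\|_1\le2\gamma\sqrt k\le1$.

The optimal policy treats exactly the types with $s_i=1$. Only treated patients contribute to the information matrices, so $C_\nu\le2$. The bias differs by 1 between the two outcomes. By (5), the solution of $\mathbf H\mathbf w=4\nu(1|\cdot)$ is therefore a valid $\mathbf w$, and it has $\|\mathbf w\|_1\le4\sqrt k$.

Flip one sign $s_i$. Records that start at a type contribute at most $\frac1{4k}\cdot\frac{\gamma^2}2$ to the Kullback-Leibler divergence per record. By data processing, records that start at an outcome contribute no more. The divergence between the two laws of the sample is thus at most $m\gamma^2/(4k)=1/16$.

By Pinsker's inequality, under a uniform prior on $\mathbf s$, any learner takes the wrong action for each type with probability at least $2/5$. Each wrong type costs $\gtrsim\gamma/k$ in average reward. Summing over the types proves the claim. ∎

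## VI. Conclusion

For finite, well-conditioned MDPs, pessimism over a convex model set is tractable to first order. Any approximate stationary point of one explicit function gives a policy with second-order loss, and the order $\kappa\omega$ cannot be improved unless P = NP. For the disease progression model of [1], this turns the fitted dynamics into a prescription policy that has a certified value and competes with every policy whose features are covered by the records.

The results assume a correctly specified model, a state space that can be enumerated, and a known bound on the condition number of all policies. Relaxing these assumptions, and finding the best dependence on $B$ in (19), are not addressed here.
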